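# A Symmetry Theorem for the Naive One-Class Algorithm with Proportional Neighbourhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance to the $k$-th nearest neighbour is often used to rank points and to estimate minimum volume sets, with $k$ a fixed proportion $h\in(0,1)$ of the sample size. This distance does not estimate the density, but it might still order the points as the density does. We ask when this happens, for bounded continuous densities without flat parts in any dimension. If the set where the density is positive is connected, the order is asymptotically correct exactly when the density is spherically symmetric and unimodal. Otherwise the estimated sets are inconsistent on a whole interval of levels. If there are several components, and no union of them has probability exactly $h$, a correct order forces them to be fewer than $1/h$ separated balls, each with a spherical unimodal density. Continuity can be relaxed, and no smoothness or moment condition is needed. Examples, one built from bodies of constant width, show that the conditions on flat parts and on $h$ cannot be dropped.

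## 1 Introduction

The minimum volume sets $S_\alpha(f)=\{x: f(x)\ge\alpha\}$ depend on the density $f$ only through the order it induces. Muñoz and Moguerza [10] build their naive One-Class algorithm on this observation. They replace the density estimator by a *sparsity measure*, a score that is only required to reverse this order asymptotically. Their main example is the distance $d_k$ to the $k$-th nearest neighbour.

If $k\to\infty$ and $k/n\to0$, then $d_k$ is equivalent to a consistent density estimator [9]. The experiments in [10], however, take $k\approx hn$ with $h$ between $0.1$ and $0.5$. In this regime $d_k(x)$ converges to the radius $r(x)$ defined by
$$\int_{B(x,r(x))}f=h ,$$
which underlies the distance to a measure [3]. Gu, Akoglu and Rinaldo [7] give rates for this convergence, and conditions under which such scores detect a well separated contamination. Here the distinction between ordering and estimating really matters, and it raises a question that does not seem to have been considered: **which densities are correctly ordered by $r$?**

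We answer it for bounded, almost everywhere continuous densities without flat parts, assuming that no union of clusters has probability exactly $h$. A density with one cluster is correctly ordered if and only if it is spherical and unimodal (Theorem 1). With several clusters, each must be an isolated spherical bump (Theorem 2). Consequently, for a continuous non-spherical density of this kind with one cluster, and with $k/n$ bounded away from 1, ordering requires the classical conditions $k\to\infty$ and $k/n\to0$ (Corollary 1).

The proofs use Alexandrov's method of moving planes (see [5], and [4] for integral equations). The closest result is due to Bucur and Fragalà [1]. They show that a nondegenerate set of finite measure, which meets all balls of one fixed radius centred on its boundary in the same volume, is a finite union of equal balls. This is the counterpart of our problem for uniform densities, which our assumptions exclude. From [1] we take the plan of propagating contact along the boundary and then extracting balls. Symmetry theorems for convolutions with a fixed kernel are obtained by energy methods in [2,6].

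In these works the interaction between two points is symmetric. In our problem the radius varies with the point and depends on the unknown density, so $y$ may lie in the ball of $x$ while $x$ is outside the ball of $y$. Moreover, the monotone relation between $f$ and $r$ is arbitrary, and the support may be unbounded.

Section 2 reduces the statistical question to a condition on $r$. Section 3 develops the reflection argument, and Section 4 proves the theorems. Examples are given in Section 5, and conclusions in Section 6.

## 2 The Order Condition

Let $P$ have density $f$ on $\mathbb R^d$, $d\ge1$, and let $s_n$ consist of the first $n$ points of an iid sequence from $P$. Balls and half-spaces are open, and $|A|$ denotes Lebesgue measure. Unless stated otherwise, $k/n\to h\in(0,1)$.

**Definition 1. Clusters.** *Let $\Omega$ be the open set of points that have a neighbourhood on which $f$ is a.e. bounded below by a positive constant. Its connected components are the **clusters**. A density is **spherical** if it equals $\psi(\|x-x_0\|)$ a.e., for some point $x_0$ and some nonincreasing $\psi$.*

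For continuous $f$ we have $\Omega=\{f>0\}$. We assume the following.

- **(A1)** $f$ is bounded and $P(\Omega)=1$.
- **(A2)** $f$ has no flat parts: $|\{f=\alpha\}|=0$ for every $\alpha>0$.
- **(A3)** No union of clusters has probability exactly $h$.

Every bounded a.e. continuous density satisfies (A1), and (A3) is automatic when there is one cluster. By (A2), for each $\nu\in(0,1)$ there is a set $S^\nu=S_\alpha(f)$ of probability $\nu$.

**Definition 2. Correct Ordering.** *Following [10], $d_k$ is a **sparsity measure** if $P(d_k(x,s_n)>d_k(y,s_n))\to1$ whenever $f(x)<f(y)$. The naive algorithm returns $R_n=\{x:d_k(x,s_n)\le\rho_n\}$, where $\rho_n$ is the $\lceil\nu n\rceil$-th smallest score of a sample point. It is **consistent at level $\nu$** if $|R_n\Delta S^\nu|\to0$ in probability.*

**Proposition 1. Limit Radius.**

1. *If $B$ is a ball or half-space with $P(B)=h$, then $\partial B$ meets $\Omega$. If $B'\ne B$ is congruent to $B$, then $\Omega$ meets $(B\setminus\overline{B'})\cup(B'\setminus\overline B)$.*
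2. *For each $x$ there is a unique $r(x)$ with $P(B(x,r(x)))=h$. The function $r$ is 1-Lipschitz, $r_0=\min r>0$, and $|r(x)-\|x\||\le R_0$ for some constant $R_0$.*
3. *Almost surely, $d_k(\cdot,s_n)\to r$ uniformly on compact sets.*
4. *For any sequence $x_j$, a subsequence of the polynomials $q_j(z)=(\|z-x_j\|^2-r(x_j)^2)/r(x_j)$ converges to a polynomial $q$, and $\{q<0\}$ is a ball or half-space of probability $h$.*

*Proof.* 1. If $\partial B$ missed $\Omega$, then $B\cap\Omega$ would be a union of clusters, against (A3). If the second claim failed, $B$ and $B'$ would coincide near a point of $\partial B$, and hence everywhere.

2. By part 1, the continuous function $\rho\mapsto P(B(x,\rho))$ crosses the value $h$ strictly. Inclusions between balls give the Lipschitz property. They also give the last bound, if $P(B(0,R_0))>\max(h,1-h)$. A positive continuous function that tends to infinity has a positive minimum.

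3. The strong law gives convergence on a countable dense set, and all the functions are 1-Lipschitz.

4. By part 2 the coefficients of $q_j$ are bounded. If $x_j$ converges, the limit set is a ball. If $\|x_j\|\to\infty$, then $x_j/r(x_j)$ tends to a unit vector along a subsequence, and the limit set is a half-space. In both cases the indicators converge almost everywhere. □

**Proposition 2. Order Condition.** *Suppose that $d_k$ is a sparsity measure, or that the naive algorithm is consistent at a dense set of levels. Then there is a set $E$ with $|E^c|=0$ such that*
$$x,y\in E,\quad r(x)<r(y)\quad\Longrightarrow\quad f(x)\ge f(y).\tag{O}$$

*Proof.* In the first case, Proposition 1.3 gives (O) with $E=\mathbb R^d$.

In the second case, take a countable dense set of consistent levels and fix one of them, $\nu$. Choose a sample path and a subsequence along which $d_k\to r$, $\rho_n\to\rho\in[0,\infty]$, and $1_{R_n}\to1_{S^\nu}$ a.e. Then
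$$\{r<\rho\}\subset S^\nu\subset\{r\le\rho\}$$
up to a null set. Discard these countably many null sets. Discard also the points $y$ with $f(y)>0$ such that $P(f(y)-\varepsilon<f<f(y))=0$ for some $\varepsilon>0$. They form a null set by (A2).

If two remaining points satisfy $f(x)<f(y)$, one of the chosen levels lies strictly between $P(f\ge f(y))$ and $P(f>f(x))$. For that level $y\in S^\nu$ and $x\notin S^\nu$, so $r(y)\le\rho\le r(x)$. □

**Proposition 3.** *Assume (O), and put $t=\sup_\Omega r$.*

1. *$\{r<t\}\subset\Omega$. Hence either $\Omega=\mathbb R^d$, or $\Omega$ is bounded and $r=t$ on $\partial\Omega$.*
2. *If $y\in\Omega$ and $r(y)<r(z)$, there are neighbourhoods $U$ of $y$ and $V$ of $z$ with $\operatorname{ess\,inf}_Uf>\operatorname{ess\,sup}_Vf$.*
3. *The numbers $a_j=\operatorname{ess\,sup}_{\|z\|\ge2^j}f(z)$ satisfy $\sum_{j\ge0}2^{jd}a_j<\infty$.*

*Proof.* 1. If $r(x)<t$, choose $y\in\Omega\cap E$ with $r(y)>r(x)$ and $f(y)>0$. Then $f\ge f(y)$ a.e. on $\{r<r(y)\}$, so $x\in\Omega$. The two alternatives correspond to $t=\infty$ and $t<\infty$.

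2. Choose $r(y)<a<b<r(z)$. Take $V=\{r>b\}$, and $U\subset\{r<a\}$ with $\alpha=\operatorname{ess\,inf}_Uf>0$. On the nonempty open set $\{a<r<b\}$ we have $\operatorname{ess\,sup}_Vf\le f\le\alpha$ a.e. By (A2) these two bounds are different.

3. For large $j$, Proposition 1.2 and (O) give $a_j\le f$ a.e. on the ring $2^{j-2}\le\|x\|<2^{j-1}$. Integrate over these rings and add. □

## 3 Reflection of Neighbourhoods

Fix a unit vector $e$ and write $x_1=\langle x,e\rangle$. Let $H_\lambda=\{x_1>\lambda\}$, and let a superscript $\lambda$ denote reflection in $\partial H_\lambda$. Put
$$g_\lambda(z)=f(z^\lambda)-f(z).$$

**Definition 3. Lunes.** *The **lune** of a point $x\in H_\lambda$ and its **aperture** are*
$$L_\lambda(x)=\{z:\|z-x\|<r(x)<\|z-x^\lambda\|\},\qquad \theta_\lambda(x)=\frac{x_1-\lambda}{r(x)} .$$

The lune is open and connected, and it contains $x+(r(x)-\varepsilon)e$ for all small $\varepsilon>0$. It lies in $H_\lambda$, because
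$$\|z-x^\lambda\|^2=\|z-x\|^2+4(x_1-\lambda)(z_1-\lambda).\tag{1}$$
The integral of $g_\lambda$ over the lune equals $P(B(x^\lambda,r(x)))-h$. Therefore
$$\operatorname{sign}\big(r(x)-r(x^\lambda)\big)=\operatorname{sign}\int_{L_\lambda(x)}g_\lambda .\tag{2}$$

Condition (O) is assumed for the rest of this section. The next estimates are linear in the aperture. This allows us to treat points close to the plane and points far from the origin together.

**Proposition 4. Size of a Lune.** *Write $L=L_\lambda(x)$, $\theta=\theta_\lambda(x)$ and $\rho=r(x)$. There are constants $c,C>0$ and a function $\varepsilon(T)$ tending to $0$ as $T\to\infty$, all independent of $x$ and $\lambda$, with the following properties.*

1. *$|L\cap B(0,s)\cap\{z_1-\lambda\le\eta\}|\le C\theta\eta s^{d-1}$ for all $s,\eta>0$.*
2. *$P(L\setminus B(0,T))\le\theta\,\varepsilon(T)$ whenever $T\ge\max(1,-\lambda)$.*
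3. *Let $0<\tau\le r_0$, and let $y$ be within $\tau/4$ of $\partial B(x,\rho)$. If $y_1-\lambda\ge2\tau$, then $|L\cap B(y,\tau)|\ge c\tau^d\min(\theta,1)$. If $\lambda-y_1\ge2\tau$, the same bound holds for $L^\lambda$.*

*Proof.* We use polar coordinates about $x$. When $d=1$, area means counting measure.

1. By (1), the set lies in the shell $\rho-4\theta\eta<\|z-x\|<\rho$. By convexity, the part of any sphere inside $B(0,s)$ has area at most a constant times $s^{d-1}$.

2. If $2^{j+1}>T$, then $z_1-\lambda\le2^{j+2}$ on $B(0,2^{j+1})$. By part 1, $|L\cap B(0,2^{j+1})|\le C'\theta2^{jd}$. Take $\varepsilon(T)=C'\sum_{2^{j+1}>T}2^{jd}a_j$ and use Proposition 3.3.

3. Put $w=\tau\min(\theta,1)/4$. In the first case, (1) shows that $L$ contains the points of $B(y,\tau)$ with $\rho-w<\|z-x\|<\rho$. In the second case, $L^\lambda$ contains those with $\rho<\|z-x\|<\rho+w$. Each sphere in these shells has radius at least $3\tau/4$ and passes within $\tau/2$ of $y$. Its area inside $B(y,\tau)$ is therefore at least a constant times $\tau^{d-1}$. □

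**Proposition 5. Starting the Plane.** *For all large $\lambda$, $g_\lambda\ge0$ a.e. on $H_\lambda$.*

*Proof.* This is clear if $\Omega$ is bounded, so let $\Omega=\mathbb R^d$. Take $\lambda\ge\max(1,R_0+2r_0)$ and $x\in H_\lambda$. Then $\theta\le\|x\|/r(x)\le1+R_0/r_0$.

The sphere $\partial B(x,r(x))$ contains a point $y$ with $\|y\|\le R_0$, and $f$ is a.e. bounded below on $B(0,R_0+r_0)$. Proposition 4.3 with $\tau=r_0$ gives $P(L^\lambda)\ge c'\theta$, where $c'>0$ does not depend on $x$ or $\lambda$. On the other hand, $L$ lies outside $B(0,\lambda)$, so $P(L)\le\theta\varepsilon(\lambda)$.

For large $\lambda$, (2) now gives $r(x^\lambda)<r(x)$ throughout $H_\lambda$, and (O) applies. □

Define
$$\lambda^*=\inf\{\lambda:\ g_{\lambda'}\ge0\text{ a.e. on }H_{\lambda'}\text{ for all }\lambda'\ge\lambda\}.$$
This number is finite, because $g_\lambda\ge0$ on $H_\lambda$ implies $P(H_\lambda)\le1/2$. We call $\Pi=\{x_1=\lambda^*\}$ the *critical plane* of $e$. A star denotes reflection in $\Pi$, and $H$, $g$, $L(x)$ refer to $\lambda=\lambda^*$.

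By continuity in $L^1$, $g\ge0$ a.e. on $H$. By (2), $r(x^*)\le r(x)$ on $H$. Using all the planes with $\lambda\ge\lambda^*$, we also obtain
$$z\in\Omega\cap H\quad\Longrightarrow\quad\text{the segment }[z^*,z]\text{ lies in }\Omega.\tag{3}$$
In particular $\Omega\cap H\subset\Omega^*$. The *contact set* is
$$Z=\{x\in\overline\Omega\cap H:\ r(x^*)=r(x)\}.$$
It is relatively closed in $H$.

**Proposition 6. Contact.** *The set $Z$ is not empty.*

*Proof.* Suppose that it is empty. We first note the following.

(∗) Every $y\in\Omega^*\cap H$ has a neighbourhood on which $g_\lambda$ is a.e. bounded below by a positive constant, uniformly for $\lambda$ near $\lambda^*$.

If $y\in\overline\Omega$, this follows from $r(y^*)<r(y)$ and Proposition 3.2. Otherwise $f$ vanishes a.e. near $y$ and is bounded below near $y^*$.

By the definition of $\lambda^*$, together with (O) and (2), there are $\lambda_j\uparrow\lambda^*$ and $x_j\in H_{\lambda_j}$ such that
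$$I_j=\int_{L_j}g_{\lambda_j}\le0,\qquad L_j=L_{\lambda_j}(x_j).$$
The apertures $\theta_j$ are bounded. Passing to a subsequence, assume that $\theta_j\to\theta$ and that $q_j\to q$ as in Proposition 1.4. Put $B=\{q<0\}$. By (1),
$$q(z^*)=q(z)+4\theta(z_1-\lambda^*).$$

*Case $\theta>0$.* Here $B^*\neq B$, and $L=B\setminus\overline{B^*}$ lies in $H$. Moreover,
$$I_j\to P(B^*)-P(B)=\int_Lg .$$
By Proposition 1.1, $\Omega$ meets $L\cup L^*$, so $L$ meets $\Omega^*\cap H$. Since $g\ge0$, (∗) shows that the limit is positive. This is a contradiction.

*Case $\theta=0$.* Now $B$ is a ball centred on $\Pi$, or a half-space whose boundary is orthogonal to $\Pi$. The nonempty relatively open set $\partial B\cap\Omega$ therefore contains a point outside $\Pi$. Reflecting it if necessary, we get $y\in\partial B\cap\Omega^*\cap H$.

The distance from $y$ to $\partial B(x_j,r(x_j))$ is at most $|q_j(y)|$, which tends to $0$. By (∗) and Proposition 4.3, there is $c_0>0$ such that
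$$\int_{L_j}g_{\lambda_j}^+\ge c_0\theta_j\quad\text{for large }j.$$

We bound the negative part, which is at most $f$, on three regions.

- Fix $T\ge\max(1,\sup_j|\lambda_j|)$ with $\varepsilon(T)\le c_0/3$. By Proposition 4.2, the part of $L_j$ outside $B(0,T)$ contributes at most $c_0\theta_j/3$.
- Fix $\eta>0$ with $2C\eta T^{d-1}\|f\|_\infty\le c_0/3$. By Proposition 4.1, for large $j$ the part inside $B(0,T)$ with $z_1\le\lambda^*+\eta$ contributes at most $c_0\theta_j/3$.
- On the compact set $\overline\Omega\cap\overline{B(0,T)}\cap\{z_1\ge\lambda^*+\eta\}$ we have $r(z^*)<r(z)$. Hence $r(z^{\lambda_j})<r(z)$ there for large $j$, and $g_{\lambda_j}\ge0$ a.e. by (O). Outside $\overline\Omega$, $f$ vanishes a.e. So the remaining region contributes nothing.

Thus $I_j\ge c_0\theta_j/3>0$, again a contradiction. □

Let $N$ be the open set of points of $H$ near which $g=0$ a.e. The definition of $\Omega$ gives $\Omega\cap N=\Omega^*\cap N$.

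**Proposition 7. Propagation.** *If $x\in Z$, then $L(x)\subset N$ and $L(x)$ meets $\Omega$. Moreover, $N\cap\overline\Omega\subset Z$.*

*Proof.* Let $x\in Z$. Since $g\ge0$, (2) gives $g=0$ a.e. on $L(x)$. By Proposition 1.1, $L(x)$ meets $\Omega\cup\Omega^*$, and these two sets agree on $N$.

If $y\in N\cap\Omega$, then $y^*\in\Omega$, and Proposition 3.2 excludes $r(y^*)<r(y)$. Hence $y\in Z$. This extends to $N\cap\overline\Omega$, because $N$ is open and $Z$ is closed in $H$. □

Contact passes from a point to its lune, but in general it does not pass back. On $\partial\Omega$ it does, since all the radii there are equal.

**Proposition 8. A Symmetric Cluster.** *If $\Omega$ is bounded, there is a cluster $G$ with $G^*=G$ and $\partial G\cap H\subset Z$.*

*Proof.* Take $x\in Z$ with $x_1$ maximal. Its lune contains points with a larger first coordinate, and by Proposition 7 these are not in $\Omega$. The lune is connected and meets $\Omega$, so it meets $\partial\Omega$. Hence $Z\cap\partial\Omega\neq\emptyset$.

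Now let $x$ be any point of $Z\cap\partial\Omega$. By (3), $x+se\notin\Omega$ for $s\ge0$. So $L(x)$ again contains a point $y\in\partial\Omega$, and $y\in Z$. Since $r(x)=r(y)=t$ and $\|x-y^*\|=\|y-x^*\|$, we have $x\in L(y)\subset N$. Therefore
$$Z\cap\partial\Omega=N\cap\partial\Omega,$$
and this set is nonempty, open and closed in $\partial\Omega\cap H$.

A small ball in $N$ around one of its points meets some component $D$ of $\Omega\cap H$ without being contained in it. Thus $\partial D\cap H$, which is a subset of $\partial\Omega$, meets $N$.

By (3), $H\setminus D$ is a union of rays in direction $e$. It also contains a half-space, so it is connected. We now use the unicoherence of $\mathbb R^d$: two closed connected sets that cover it have a connected intersection [8]. As $H$ is homeomorphic to $\mathbb R^d$, this applies to $\overline D\cap H$ and $H\setminus D$. Hence $\partial D\cap H$ is connected, and it lies in $Z\cap N$.

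It follows that $\partial D\cap H$ misses $\Omega^*$, so $D$ is also a component of $\Omega^*\cap H$. Equivalently, $D^*$ is a component of $\Omega\cap H^*$. Put
$$G=D\cup D^*\cup(\overline D\cap\Pi\cap\Omega).$$
This set is closed in $\Omega$, and it is connected by (3). It is also open, since a small ball centred at a point of $\overline D\cap\Pi\cap\Omega$ has one half in $D$ and the other in $D^*$. So $G$ is the required cluster. □

## 4 The Correctly Ordered Densities

We begin with the case of a single cluster.

**Theorem 1.** *Let $k/n\to h\in(0,1)$. Assume (A1) and (A2), and let $\Omega$ be connected. The following statements are equivalent.*

- *(a) $d_k$ is a sparsity measure for some version of $f$.*
- *(b) The naive algorithm is consistent at every level.*
- *(c) The naive algorithm is consistent at a dense set of levels.*
- *(d) Condition (O) holds.*
- *(e) $f$ is spherical.*

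*In particular, if $f$ is not spherical, the algorithm is inconsistent at every level in some open interval.*

*Proof.* Clearly (b) implies (c). By Proposition 2, each of (a) and (c) implies (d).

*(d) implies (e).* We claim that $e$ and $-e$ have the same critical plane. If $\Omega$ is bounded, Proposition 8 shows that both planes pass through the barycentre of $\Omega$, which proves the claim.

Suppose that $\Omega=\mathbb R^d$, and take $x\in Z$. By Proposition 7, $L(x)\subset Z$, and hence $x+r(x)e\in Z$. Iterating gives points $x+u_je\in Z$ with $u_j\to\infty$. The balls of probability $h$ centred at these points have reflections that also have probability $h$. By Proposition 1.4, in the limit
$$P(z_1>a)=h=P(z_1<2\lambda^*-a)$$
for some $a$. Since $f>0$ a.e., quantiles are unique. Thus $\Pi$ lies midway between the upper and lower $h$-quantiles of $z_1$. This description does not change when $e$ is replaced by $-e$, and the claim follows.

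The inequalities $g\ge0$ for $e$ and for $-e$ now show that $f$ is symmetric about every critical plane. Let $x_0$ be the common point of the critical planes of an orthonormal basis. Then $f(2x_0-x)=f(x)$ a.e. A critical plane that missed $x_0$ would yield two distinct parallel planes of symmetry, making $f$ periodic, which is impossible. So $f$ is invariant under all reflections that fix $x_0$, and it is a.e. a function of $\|x-x_0\|$. The inequalities $g_\lambda\ge0$ for $\lambda>\lambda^*$ show that this function is nonincreasing.

*(e) implies (a) and (b).* Take the version $f(x)=\psi(\|x\|)$. By (A2), $\psi$ is strictly decreasing where it is positive. The function $r$ is radial.

Let $x=ue$ and $y=ve$ with $u>v\ge0$, and put $\lambda=(u+v)/2$. For $z\in H_\lambda$ we have $\|z^\lambda\|<\|z\|$. Hence $g_\lambda\ge0$ on $H_\lambda$, with strict inequality on $\Omega^\lambda\cap H_\lambda$. By Proposition 1.1 the lune $L_\lambda(x)$ meets this last set, and (2) gives $r(y)<r(x)$. So $r$ is strictly increasing in $\|x\|$, and Proposition 1.3 gives (a).

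The distribution of $r$ under $P$ is then continuous, with a unique $\nu$-quantile. By Proposition 1.3 and the strong law, $\rho_n$ converges to this quantile almost surely. Also, eventually $d_k(x,s_n)\ge\|x\|-R_0$ for all $x$, so the sets $R_n$ are uniformly bounded. They converge in measure to the centred ball of probability $\nu$, which is $S^\nu$ up to a null set. □

With several clusters, different directions may produce different symmetric clusters in Proposition 8. We show that one cluster is produced often enough to be a ball, and that this ball does not interact with the others.

**Theorem 2.** *Let $k/n\to h\in(0,1)$. Assume (A1)–(A3), and let $\Omega$ be disconnected. Suppose that $d_k$ is a sparsity measure, or that the naive algorithm is consistent at a dense set of levels. Then the clusters are fewer than $1/h$ balls, each of probability greater than $h$. Their mutual distances are at least $t=\sup_\Omega r$, and the conditional density on each ball is spherical.*

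*Proof.* Condition (O) holds, so $\Omega$ is bounded by Proposition 3.1.

*One cluster is a ball.* There are countably many clusters. By Baire's theorem, the same cluster $G$ is given by Proposition 8 for a set $A$ of directions that is dense in a nonempty open subset of the unit sphere. Put the origin at the barycentre of $G$. For $e\in A$, the critical plane is then $e^\perp$.

Any open set that is invariant under the reflections in these planes is a union of spheres centred at the origin. This is clear for $d=1$. For $d\ge2$, the orthogonal maps preserving the set form a closed group, so the group contains the reflections for an open set of directions $e$. For $u\ne0$, the map $e\mapsto u-2\langle u,e\rangle e$ into the sphere of radius $\|u\|$ is open wherever $\langle u,e\rangle\ne0$. Thus every orbit is open in its sphere, and by connectedness it is the whole sphere.

In particular $G$ is a union of spheres, and (3) gives $G=B(0,R)$ for some $R$.

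*This ball is isolated.* Consider the annulus
$$Q=\{y:\ |R-t|<\|y\|<R+t\}.$$
Fix $e\in A$ and $y\in Q\cap H$. We claim that $y\in L(x)$ for some $x$ in the hemisphere $\partial G\cap H$. Otherwise each such $x$ satisfies $\|y-x\|\ge t$ or $\|y-x^*\|\le t$. These conditions are closed, and by (1) they are mutually exclusive. As the hemisphere is connected, one of them holds throughout. The first gives $|\|y\|-R|\ge t$, and the second gives $\|y\|+R\le t$. Both contradict $y\in Q$.

By Proposition 7, it follows that $Q\cap H\subset N$ for every $e\in A$. Hence $\Omega\cap Q$ is invariant under the corresponding reflections, and it is a union of spheres. None of them has radius $R$ or more, since (3) would then put a point of $\partial G$ in $\Omega$. So $\Omega\cap Q\subset G$.

For $x\in\partial G$, the sphere $\partial B(x,t)$ lies in $\overline Q$ and meets $\Omega$. Therefore $G$ meets $Q$, which means that $|R-t|<R$. Consequently $\Omega\cap B(0,R+t)=G$, and $G$ is at distance at least $t$ from the other clusters.

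*Removing the ball.* Let $W$ be either $G$ or $\Omega\setminus G$. For $x\in W$, the ball $B(x,r(x))$ meets $\Omega$ only in $W$. So $P(W)\ge h$, and the inequality is strict by (A3).

The density $f_W=f1_W/P(W)$ satisfies (A1)–(A3) with proportion $h/P(W)$. Its radius function $r_W$ is at least $r$, and equals $r$ on $W$. If $r_W(x)<t$, then $x\in\Omega$ and $x$ is at distance less than $t$ from $W$, so $x\in W$. These facts show that (O) holds for $f_W$. Also $\sup_Wr_W=t$, because $\partial W\subset\partial\Omega$.

By Theorem 1, $f_G$ is spherical. Repeat the argument on $\Omega\setminus G$, using Theorem 1 when only one cluster remains. Every cluster obtained has probability greater than $h$, so the process ends with fewer than $1/h$ of them. □

We can now say exactly which sequences $k$ give a sparsity measure.

**Corollary 1.** *Let $f$ be bounded and continuous, without flat parts, and with $\{f>0\}$ connected. Let $k=k_n$ satisfy $\limsup k/n<1$. If $f$ is spherical, $d_k$ is a sparsity measure if and only if $k\to\infty$. Otherwise, it is a sparsity measure if and only if $k\to\infty$ and $k/n\to0$.*

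*Proof.* Every subsequence has a further subsequence of one of the following three types. Let $v_d$ be the volume of the unit ball.

- If $k$ is constant, choose $x,y$ with $0<f(x)<f(y)$. By Poisson approximation, $nv_df(x)d_k(x,s_n)^d$ and the same quantity at $y$ converge to independent gamma variables. The probability of the correct order thus has a limit smaller than 1.
- If $k\to\infty$ and $k/n\to0$, then $k/(nv_dd_k(x,s_n)^d)\to f(x)$ in probability at every point [9]. So $d_k$ is a sparsity measure.
- If $k/n\to h\in(0,1)$, Theorem 1 applies along the subsequence. □

## 5 Examples

### 5.1 The Artificial Data Sets of Muñoz and Moguerza

Three families of distributions are simulated in [10], and all satisfy (A1) and (A2) with one cluster. For $N(0,I_d)$, Theorem 1 shows that every $h\in(0,1)$ gives consistency at all levels. This fails for any nonsingular normal distribution whose covariance is not a multiple of the identity.

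The gamma density and the normal–uniform mixture are not spherical. For each fixed $h$, therefore, $d_k$ is not a sparsity measure for them, and the algorithm is inconsistent on an interval of levels. The theorem does not decide whether the level $\nu=1/2$ shown in [10] belongs to such an interval.

### 5.2 The Role of the Assumptions

*Example 1.* Any number $m<1/h$ of clusters can occur. Let $f_0$ be a continuous spherical density with bounded support and no flat parts, and let $f$ be the average of $m$ distant translates of $f_0$. On each cluster, $r$ is a translate of the radius function of $f_0$ for the proportion $mh$. This function increases strictly with the distance to the centre, up to a boundary value $t$. Outside the clusters $r\ge t$. Hence $d_k$ is a sparsity measure.

*Example 2.* Assumption (A3) cannot be dropped. Let $K$ be a convex body of constant width $w$, such as a Reuleaux triangle, and put $F(x)=\max_{z\in K}\|x-z\|$. Then $F<w$ in the interior of $K$, and $F\ge w$ elsewhere. Let $f$ be proportional to the sum of two distant translates of $(w-F)^+$. It is continuous. It has no flat parts, because $F$ is convex with a unique minimiser.

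Take $k=\lfloor n/2-n^{2/3}\rfloor$ for large $n$, so that $h=1/2$. With probability tending to 1, each cluster contains at least $k$ sample points. On a cluster, $d_k$ therefore converges in probability to the corresponding translate of $F$. Elsewhere, every ball of radius less than $w$ has probability less than $1/2$. Thus $d_k$ is a sparsity measure, although the clusters need not be balls.

*Example 3.* Assumption (A2) cannot be dropped. Let $f$ be proportional to $1_{B(0,1)}+b$. Here $b$ is a continuous spherical density without flat parts, centred at $x_0\ne0$ and supported on a closed ball $K\subset B(0,1)$. Take $h$ so small that no ball of probability $h$ contains $K$, or meets both $K$ and $B(0,1)^c$. Let $\rho$ be the radius of a ball of probability $h$ inside the flat part.

The integral of $b$ over a ball of fixed radius decreases strictly as the centre moves away from $x_0$, provided that the boundary of the ball meets the interior of $K$. So $r$ is strictly increasing in $\|x-x_0\|$ on the set $\{r<\rho\}$, which contains $K$. Likewise, $r$ is strictly increasing in $\|x\|$ on the set $\{r>\rho\}$, which contains $B(0,1)^c$. Hence $d_k$ is a sparsity measure, although $\Omega$ is connected and $f$ is not spherical.

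## 6 Conclusions

Asking only for the order induced by a density appears to be much less than asking for its values. For the $k$-th nearest neighbour distance with $k/n\to h\in(0,1)$, we have identified the densities that can benefit from this relaxation. Under (A1)–(A3), they must be spherical, or consist of finitely many isolated spherical clusters. With a single cluster this condition is also sufficient, and for every other shape the naive algorithm has an error that persists on an interval of levels.

The results do not quantify this error, and they do not exclude consistency at a particular level. Densities with flat parts, and averages of the first $k$ distances, are not classified here.
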